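# RECURRENCE AND ADMISSIBLE ESTIMATION OF A NORMAL MEAN MATRIX UNDER THE REFLECTED NORMAL LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p\times m$ mean matrix $\boldsymbol\Theta$ of a normal distribution with known covariance matrix $\mathbf V\otimes\mathbf I_m$ is estimated under the bounded, nonconvex loss $k[1-e^{-\operatorname{tr}((\boldsymbol\delta-\boldsymbol\Theta)'\boldsymbol\Gamma^{-1}(\boldsymbol\delta-\boldsymbol\Theta))}]$. We show that every admissible estimator is generalized Bayes, and that every prior which is recurrent in the sense of Brown gives an admissible estimator. No smoothness, symmetry or bounded-shrinkage condition is needed for this. Recurrence is also necessary for estimators whose oscillation on unit balls is bounded. In particular, an estimator with maximum risk below $k$ is admissible if and only if it is the generalized Bayes estimator of a recurrent prior. We construct admissible estimators dominating the maximum likelihood estimator for $pm\ge3$, and prove that proper Bayes minimax estimators exist if and only if $pm\ge5$. Two examples show that recurrence need not be necessary if the oscillation condition is dropped, or if the loss is replaced by a reflected Laplace loss.

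**2020 AMS Mathematics Subject Classification:** Primary 62C15; Secondary 62C07, 62C10, 62C20.

**Key words and phrases:** Admissibility, generalized Bayes estimation, mean matrix, minimax estimation, recurrence, reflected normal loss.

## 1. INTRODUCTION

Suppose that we observe $\mathbf X\sim N_{p\times m}(\boldsymbol\Theta,\mathbf V\otimes\mathbf I_m)$ and estimate $\boldsymbol\Theta$ under the reflected normal loss

$$L(\boldsymbol\delta;\boldsymbol\Theta)=k\big[1-e^{-\operatorname{tr}((\boldsymbol\delta-\boldsymbol\Theta)'\boldsymbol\Gamma^{-1}(\boldsymbol\delta-\boldsymbol\Theta))}\big]. \tag{1.1}$$

Here $k>0$, and $\mathbf V$ and $\boldsymbol\Gamma$ are known positive definite matrices. Spiring [18] proposed this loss for quality control. It also arises when normal distributions are compared by Hellinger distance, by other power divergences, or by $L^2$ distance; see [11], [12].

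Zinodiny, Rezaei and Nadarajah [23] showed that $\mathbf X$ is minimax under (1.1), and obtained estimators dominating it for $m>p+1$ by comparison with a quadratic loss. Dominating estimators of a mean vector are given by Ghosh, Mergel and Datta [11], Kubokawa, Marchand and Strawderman [12], and Marchand and Strawderman [15]. These results leave open the question of which estimators cannot be improved further.

For quadratic loss the classical answer is due to Brown [5]. By a *prior* we mean a nonzero Borel measure $\pi$ whose marginal density $\mu_\pi$ is finite everywhere. We call $\pi$ *recurrent* if

$$\inf_f\int\|\nabla f\|^2\mu_\pi=0, \tag{1.2}$$

where $f$ ranges over the compactly supported Lipschitz functions with $f\ge1$ on the unit ball. This is the capacity criterion for recurrence of the diffusion generated by $\Delta+\nabla\log\mu_\pi\cdot\nabla$. For the loss $\operatorname{tr}((\boldsymbol\delta-\boldsymbol\Theta)'\mathbf V^{-1}(\boldsymbol\delta-\boldsymbol\Theta))$, Brown proved that the posterior mean is inadmissible if $\pi$ is not recurrent, and admissible if $\pi$ is recurrent and $E_\pi[\boldsymbol\Theta|\mathbf X]-\mathbf X$ is bounded. See [5] and Srinivasan [19] for weaker side conditions, and Roshka [17] for recent tests of (1.2).

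Less is known for other losses. Brown [4] and Brown and Fox [7] treat best invariant estimators, and Berger [2] treats generalized Bayes estimators under regularity conditions on the prior. Brown [6] argues heuristically that admissibility should depend on the prior and hardly on the loss. Eaton [10] gives a sufficient condition for quadratically regular problems, and Brown, George and Xu [8] give one for Kullback–Leibler prediction. We know of no analogue of Brown's theorem for (1.1). One difficulty is that the Bayes estimator can jump, so that a small change of the prior may move an estimate by a large amount.

We prove such an analogue. Every admissible estimator is the generalized Bayes estimator $\boldsymbol\delta_\pi$ of some prior, and $\boldsymbol\delta_\pi$ is admissible for *every* recurrent prior. Unlike Brown's theorem, the latter statement has no side condition. Conversely, if $\boldsymbol\delta=\boldsymbol\delta_\pi$ is admissible and, for some constant $C$,

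$$\|\boldsymbol\delta(\mathbf X)-\boldsymbol\delta(\mathbf Y)\|\le C(1+\|\mathbf X-\mathbf Y\|)\quad\text{for all }\mathbf X,\mathbf Y\text{ outside a null set}, \tag{1.3}$$

then $\pi$ is recurrent. Every generalized Bayes estimator with maximum risk below $k$ satisfies (1.3).

Section 2 gives a canonical form of the problem and the complete class theorem. Section 3 contains the main results. Section 4 constructs admissible minimax estimators for $pm\ge3$ and shows that proper Bayes minimax estimators exist exactly when $pm\ge5$. Section 5 shows that the converse depends both on (1.3) and on the form of the loss.

## 2. GENERALIZED BAYES ESTIMATION OF THE MEAN MATRIX UNDER THE LOSS FUNCTION (1.1)

Put $n=pm$ and

$$\boldsymbol\Sigma_0=\tfrac12\mathbf V^{-1/2}\boldsymbol\Gamma\mathbf V^{-1/2},\qquad \mathbf A=(\mathbf I_p+\boldsymbol\Sigma_0)^{1/2}\mathbf V^{-1/2}.$$

Let $x,\theta,d\in\mathbb R^n$ be the stacked columns of $\mathbf{AX}$, $\mathbf A\boldsymbol\Theta$, $\mathbf A\boldsymbol\delta$. Let $\Sigma$ be block diagonal with $m$ blocks $\boldsymbol\Sigma_0$, and let $H=I+\Sigma$. Then $x\sim N_n(\theta,H)$, and the trace in (1.1) equals $\frac12(d-\theta)'(\Sigma H)^{-1}(d-\theta)$. We write $\varphi_S$ for the $N_n(0,S)$ density, and $c,C$ for positive constants that may change from line to line.

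The functions in (1.2) can be truncated to $[0,1]$. Since $\mu_\pi$ is positive and continuous, the Poincaré inequality then shows that a sequence with energy tending to zero converges to $1$ in $L^2$ of every ball. Replacing $f$ by $f+\chi(1-f)$, with $\chi$ a fixed cutoff, shows that (1.2) does not depend on the ball used. Hence recurrence is unaffected by our change of variables.

We label the action $d$ by

$$z=x+H^{-1}(d-x).$$

When $\boldsymbol\Gamma$ is a multiple of $\mathbf V$, this has the form $\omega x+(1-\omega)d$, the map used in [23] to pass from quadratic to balanced loss. Since $x-\theta=(z-\theta)-(z-x)$ and $d-\theta=(z-\theta)+\Sigma(z-x)$, we have

$$\varphi_H(x-\theta)\,e^{-(d-\theta)'(\Sigma H)^{-1}(d-\theta)/2}=c_0\,e^{-|z-x|^2/2}\varphi_\Sigma(z-\theta), \tag{2.1}$$

where $c_0=(\det\Sigma/\det H)^{1/2}$. This completion of squares is familiar in work on divergence losses; see [16]. The risk of an estimator $z(\cdot)$ is therefore $k(1-c_0G(\theta;z))$, where

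$$G(\theta;z)=\int e^{-|z(x)-x|^2/2}\varphi_\Sigma(z(x)-\theta)\,dx. \tag{2.2}$$

The estimator $\mathbf X$ has $z(x)=x$ and $G\equiv1$. Estimators may be randomized, in which case expressions involving $z(x)$ are averaged over the randomization. Estimators equal almost everywhere are identified.

For a nonzero measure $\pi$ define

$$M=\varphi_\Sigma*\pi,\qquad \mu=\varphi_H*\pi=\varphi_I*M,\qquad U(x,z)=e^{-|z-x|^2/2}M(z),\qquad u(x)=\sup_zU(x,z).$$

A subscript will indicate the measure when necessary. A generalized Bayes estimator maximizes $U(x,\cdot)$ for almost every $x$. By (2.1),

$$M\le u\le\mu/c_0. \tag{2.3}$$

We shall repeatedly use

$$u(\xi)\ge U(\xi,z)=U(x,z)\exp\big\{\tfrac12(|z-x|^2-|z-\xi|^2)\big\}. \tag{2.4}$$

The function $\Phi(x)=\log u(x)+|x|^2/2$ is a supremum of affine functions, so it is convex. Call $\zeta$ a *$t$-subgradient* of $\Phi$ at $x$ if $\Phi(\xi)\ge\Phi(x)+\zeta\cdot(\xi-x)-t$ for all $\xi$. Then (2.4) says that $z$ is a $t$-subgradient at $x$ with $t=\log(u(x)/U(x,z))$.

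Lemma 2.1 identifies the generalized Bayes estimators.

**LEMMA 2.1.** *The function $u$ is finite everywhere if and only if $\mu$ is. In that case the generalized Bayes estimator exists, is unique, and equals*

$$z_\pi(x)=\nabla\Phi(x)=x+\nabla\log u(x)\quad\text{a.e.}$$

*If its maximum risk is below $k$, then $z_\pi(x)-x$ is bounded.*

*Proof.* If $\mu$ is finite, so is $u$, by (2.3). If $u$ is finite, then $u$ and $M$ are continuous. Taking $\xi$ at unit distance from $x$ in the direction of $z$ in (2.4) gives

$$U(x,z)\le e^{1/2-|z-x|}\max_{|\xi-x|\le1}u(\xi). \tag{2.5}$$

Thus $\mu(x)=\varphi_I(0)\int U(x,z)\,dz$ is finite, and $U(x,\cdot)$ attains its supremum. Every maximizer is a subgradient of $\Phi$, which is differentiable almost everywhere. This proves the formula.

Now suppose that $\inf_\theta G(\theta;z_\pi)>0$. The integrand in (2.2) is at most $C\exp\{-c(|x-\theta|^2+|z_\pi(x)-\theta|^2)\}$. Hence there is an $R$ such that, for every $\theta$, the inequalities $|x-\theta|\le R$ and $|z_\pi(x)-\theta|\le R$ hold on a set of positive measure. Let $x_0$ be a point of differentiability with $g=z_\pi(x_0)-x_0\ne0$. Take $\theta=x_0+2Rg/|g|$ and a point of differentiability $x$ in that set. Since $\nabla\Phi$ is monotone,

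$$R|g|\le(x-x_0)\cdot g\le(x-x_0)\cdot(z_\pi(x)-x_0)\le9R^2.\qquad∎$$

For a finite measure $\nu$, define the regret of an estimator $z$ by

$$\rho(\nu;z)=\int\big[u_\nu(x)-U_\nu(x,z(x))\big]dx=\int u_\nu-\int G(\theta;z)\,\nu(d\theta).$$

The next lemma gives the conditions of Stein [20] and Blyth [3] in the form needed here.

**LEMMA 2.2.** (i) *If $z$ is admissible, there are finitely supported priors $\nu_i$ with $\nu_i(\{0\})=1$ and $\rho(\nu_i;z)\to0$.*

(ii) *Let $\pi$ be a prior and let $\nu_i=j_i\pi$ be finite measures, where $0\le j_i\le1$ and $j_i\to1$ pointwise. If $\rho(\nu_i;z_\pi)\to0$, then every estimator whose risk is nowhere larger than that of $z_\pi$ equals $z_\pi$.*

*Proof.* (i) Add an action $\infty$, at which the integrand in (2.2) is zero. The randomized rules with values in $\overline{\mathbb R^n}=\mathbb R^n\cup\{\infty\}$ form a convex, weak-star compact subset of the dual of $L^1(dx;C(\overline{\mathbb R^n}))$; see Le Cam [13]. Each $G(\theta;\cdot)$ is affine and continuous on this set, since its integrand is continuous in the action and bounded by $\varphi_H(x-\theta)/c_0$. Replacing $\infty$ by a finite action only increases $G$.

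Fix $\varepsilon>0$. By admissibility, no rule $y$ satisfies

$$G(\theta;y)\ge G(\theta;z)+\varepsilon1_{\{\theta=0\}}$$

for all $\theta$. By compactness, none does so on some finite set containing $0$. Strict separation of a compact convex set from a translated orthant gives nonnegative weights $\nu(\theta)$ on this set such that

$$\sum_\theta\nu(\theta)[G(\theta;y)-G(\theta;z)]<\varepsilon\nu(0)\quad\text{for every }y.$$

Taking $y=z$ shows that $\nu(0)>0$. Normalize so that $\nu(0)=1$ and take $y=z_\nu$. Then $\rho(\nu;z)<\varepsilon$.

(ii) If $G(\cdot;y)\ge G(\cdot;z_\pi)$, then $\rho(\nu_i;y)\le\rho(\nu_i;z_\pi)\to0$. We have $U_{\nu_i}\le U_\pi$ and $U_{\nu_i}\to U_\pi$ pointwise, so $u_{\nu_i}\to u_\pi$. Fatou's lemma gives $U_\pi(x,y(x))=u_\pi(x)$ almost everywhere. By Lemma 2.1, $y=z_\pi$. ∎

**THEOREM 2.1.** *Every admissible estimator under the loss function* (1.1) *is nonrandomized and equals $\boldsymbol\delta_\pi$ for some prior $\pi$. Every inadmissible estimator is dominated by an admissible one.*

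*Proof.* Take the priors of Lemma 2.2(i), and pass to a subsequence with summable regrets. Each $u_{\nu_i}$ is at least the positive function $u_0$ belonging to the unit mass at $0$. Hence $U_{\nu_i}(x,z)/u_{\nu_i}(x)\to1$ for almost every $x$ and almost every action $z$ chosen at $x$. Call such pairs good.

Fix a good pair $(x_0,z_0)$ and rescale $\nu_i$ so that $u_{\nu_i}(x_0)=1$. Then $M_{\nu_i}(y)\le e^{|y-x_0|^2/2}$ for all $y$. The measures $\varphi_\Sigma(\theta)\nu_i(d\theta)$ therefore have locally uniformly bounded Laplace transforms on $\mathbb R^n$. By tightness and uniform integrability, a subsequence converges weakly together with its Laplace transforms. Thus $M_{\nu_i}\to M_\pi$ pointwise for some measure $\pi$, which is nonzero because $U_\pi(x_0,z_0)=1$.

For every good pair $(x,z)$ and every $y$,

$$U_\pi(x,y)=\lim U_{\nu_i}(x,y)\le\lim u_{\nu_i}(x)=U_\pi(x,z)<\infty.$$

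So $u_\pi$ is finite almost everywhere, and hence everywhere by convexity. Lemma 2.1 gives the first assertion.

For the second, maximize $\int G(\theta;y)\varphi_I(\theta)\,d\theta$ over the compact set of rules $y$ that are at least as good as the given one. A maximizer does not use the action $\infty$, and it is admissible because $G$ is continuous in $\theta$. ∎

In particular, allowing randomized competitors does not change which nonrandomized estimators are admissible.

## 3. ADMISSIBLE ESTIMATION OF THE MEAN MATRIX UNDER THE LOSS FUNCTION (1.1)

As in Brown [5] and Brown and Hwang [9], we approximate a prior by multiplying it by the square of a cutoff function. The main step is to bound the resulting regret by the energy in (1.2), with a constant that does not depend on the prior.

Until the end of the proof of Theorem 3.1, constants depend only on $n$ and $\Sigma$ unless indicated. Let $\pi$ be any prior and let $f\ge0$ be Lipschitz with compact support. Let $\bar f(\theta)$ be the mean of $f$ over the unit ball centered at $\theta$. Put

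$$\nu=\bar f^{\,2}\pi,\qquad b=(M_\nu/M)^{1/2},\qquad w(x)=\int e^{-|x-\xi|}|\nabla f(\xi)|^2\mu(\xi)\,d\xi.$$

We may assume that $\nu\ne0$, since otherwise the regret is zero. Note that

$$w(\xi)\le e^{|x-\xi|}w(x),\qquad \int w=C\int|\nabla f|^2\mu,\qquad |\nabla\bar f(\zeta)|^2\le C\int_{|\xi-\zeta|\le1}|\nabla f(\xi)|^2d\xi. \tag{3.1}$$

Lemma 3.1 limits the extent to which the change of prior can favor another action.

**LEMMA 3.1.** *Let $z$ maximize $U(x,\cdot)$ and let $y\in\mathbb R^n$. Put $s=\min(1,|y-z|)$, and let $r$ be the distance from $x$ to the segment $[z,y]$. Then*

$$\sqrt{U(x,y)}\,\big(b(y)-b(z)\big)\le C\sqrt{w(x)}\;s\,e^{-r^2/16}. \tag{3.2}$$

*Proof.* For points $\theta,\zeta$, let $T$ be the set of points within distance one of $[\theta,\zeta]$. By (3.1),

$$(\bar f(\theta)-\bar f(\zeta))^2\le C|\theta-\zeta|^2\int_T|\nabla f|^2.$$

For $\xi\in T$ we have $|\xi-\zeta|\le|\theta-\zeta|+1$ and $\varphi_H(\xi-\theta)\ge ce^{-|\theta-\zeta|}\varphi_H(\zeta-\theta)$. Also $\varphi_\Sigma(v)\le Ce^{-c|v|^2}\varphi_H(v)$, because $\Sigma^{-1}-H^{-1}$ is positive definite. Hence, for every $a\ge0$ and $\xi\in T$,

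$$|\theta-\zeta|^2e^{a|\theta-\zeta|}\varphi_\Sigma(\zeta-\theta)\le C_ae^{-|\xi-\zeta|}\varphi_H(\xi-\theta).$$

Let $E_\zeta$ denote expectation under the probability measure $\varphi_\Sigma(\zeta-\theta)\pi(d\theta)/M(\zeta)$. Integration with respect to $\pi$ gives

$$M(\zeta)\,E_\zeta\big[e^{a|\theta-\zeta|}(\bar f(\theta)-\bar f(\zeta))^2\big]\le C_aw(\zeta). \tag{3.3}$$

Since $b(\zeta)^2=E_\zeta\bar f^{\,2}$, the triangle inequality in $L^2$ yields

$$M(\zeta)\big(b(\zeta)-\bar f(\zeta)\big)^2\le Cw(\zeta). \tag{3.4}$$

*Case 1: $|y-z|\ge1$.* For $\zeta\in\{z,y\}$ we have $U(x,y)\le U(x,\zeta)$. So (3.4) and (3.1) give

$$U(x,y)\big(b(\zeta)-\bar f(\zeta)\big)^2\le Ce^{-|\zeta-x|^2/2}w(\zeta)\le Ce^{-r^2/4}w(x).$$

It remains to compare $\bar f(y)$ with $\bar f(z)$. Apply (2.4) to both $z$ and $y$. The exponent there is affine in the action, so for every $\zeta\in[z,y]$,

$$u(\xi)\ge U(x,y)\exp\big\{\tfrac12(|\zeta-x|^2-|\zeta-\xi|^2)\big\}.$$

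By (2.3), it follows that $\mu(\xi)\ge cU(x,y)e^{|\zeta-x|^2/2}$ when $|\xi-\zeta|\le1$. Using (3.1),

$$U(x,y)|\nabla\bar f(\zeta)|^2\le Ce^{-|\zeta-x|^2/2}w(\zeta)\le Ce^{-|\zeta-x|^2/4}w(x).$$

Take square roots and integrate along $[z,y]$, using $e^{-|\zeta-x|^2/8}\le e^{-r^2/16}e^{-|\zeta-x|^2/16}$. This proves (3.2).

*Case 2: $|y-z|<1$.* Put $g=z-x$. Maximality of $z$ means that $M(z+h)\le M(z)e^{h\cdot g+|h|^2/2}$ for all $h$. Since $E_ze^{t\cdot(\theta-z)}=e^{t'\Sigma t/2}M(z+\Sigma t)/M(z)$, we obtain

$$E_ze^{a|\theta-z|}\le C_ae^{C_a|g|}. \tag{3.5}$$

Let $\ell(\theta)=\varphi_\Sigma(y-\theta)/\varphi_\Sigma(z-\theta)$. For some $a$ depending only on $\Sigma$, we have $|\ell-1|\le Cse^{a|\theta-z|}$ and $1/\ell\le Ce^{a|\theta-z|}$. Moreover,

$$b(y)^2-b(z)^2=\frac{E_z[(\bar f+b(z))(\bar f-b(z))(\ell-1)]}{E_z\ell}.$$

Here $1/E_z\ell\le E_z(1/\ell)$ and $E_z(\bar f+b(z))^2\le4b(z)^2$. The Cauchy–Schwarz inequality and (3.3)–(3.5) therefore give

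$$b(y)-b(z)\le\frac{b(y)^2-b(z)^2}{2b(z)}\le Cs\,e^{C|g|}\sqrt{w(z)/M(z)}.$$

Since $U(x,y)\le e^{-|g|^2/2}M(z)$, the left side of (3.2) is at most $Cs\,e^{C|g|-|g|^2/4}\sqrt{w(x)}$. As $|g|\ge r$, (3.2) follows. ∎

Lemma 3.2 deals with jumps of the Bayes estimator. It shows that two actions can be nearly tied only on a small set of observations.

**LEMMA 3.2.** *Let $\Phi$ be a finite convex function on $\mathbb R^n$, let $Q$ be a unit cube with sides parallel to the axes, and let $R\ge1$, $\varepsilon>0$. There is a continuous function $D\ge0$ with $\int_QD\le CR\varepsilon$ and the following property. If $x\in Q$, and $\zeta_1,\zeta_2$ lie within distance $R$ of $x$ and are both $\varepsilon|\zeta_1-\zeta_2|$-subgradients of $\Phi$ at $x$, then $|\zeta_1-\zeta_2|\le D(x)$.*

*Proof.* Let $\Psi$ be the supremum of the affine minorants of $\Phi$ whose slopes lie within distance $R+\sqrt n$ of the center of $Q$. If there is no such minorant, take $D=0$. Otherwise $\Psi$ is finite and convex, and $\Psi\le\Phi$. Write $\Delta_h\Psi(x)=\Psi(x+h)+\Psi(x-h)-2\Psi(x)\ge0$. For $x,\zeta_1,\zeta_2$ as in the statement,

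$$\Delta_h\Psi(x)\ge h\cdot(\zeta_1-\zeta_2)-2\varepsilon|\zeta_1-\zeta_2|.$$

Put $t=3\sqrt n\,\varepsilon$. For one of the coordinate vectors $h=\pm te_j$, the right side is at least $\varepsilon|\zeta_1-\zeta_2|$. So $D=\varepsilon^{-1}\sum_j\Delta_{te_j}\Psi$ has the required pointwise property.

On a line parallel to $e_j$, the integral of $\Delta_{te_j}\Psi$ is $t^2$ times the total increase of the slope of $\Psi$ along that line. This increase is at most $2(R+\sqrt n)$, which gives the integral bound. ∎

**THEOREM 3.1.** *There is a constant $C$, depending only on $n$ and $\Sigma$, such that for every prior $\pi$ and every compactly supported Lipschitz function $f\ge0$,*

$$\rho(\bar f^{\,2}\pi;z_\pi)\le C\int|\nabla f|^2\mu_\pi.$$

*Proof.* Write $v=u_\nu$, $z=z_\pi(x)$ and $y=z_\nu(x)$, and define $s=s(x)$ and $r=r(x)$ as in Lemma 3.1. Put

$$\sigma(x)=\sqrt{v(x)}-\sqrt{U_\nu(x,z)}\ge0.$$

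The integrand of the regret is at most $2\sqrt v\,\sigma$. We have $\sqrt v=\sqrt{U(x,y)}\,b(y)$ and $\sqrt{U_\nu(x,z)}\ge\sqrt{U(x,y)}\,b(z)$. Fix a unit cube $Q$ of the integer grid. By Lemma 3.1 and (3.1),

$$\sigma\le\beta\,s\,e^{-r^2/16}\ \text{ on }Q,\qquad\text{where }\beta^2=C\int_Qw.$$

The part of $Q$ where $v\le4\beta^2$ contributes at most $4\beta^2$ to the regret.

On the rest of $Q$ we have $\sigma/\sqrt v\le1/2$. With $v_Q=\min_Qv$ and $\varepsilon=4\beta/\sqrt{v_Q}$, this gives

$$\log\frac{v(x)}{U_\nu(x,z)}=-2\log\Big(1-\frac{\sigma}{\sqrt v}\Big)\le\frac{4\sigma}{\sqrt v}\le\min(2,\varepsilon s).$$

Thus $z$ is a $\min(2,\varepsilon s)$-subgradient of $\Phi_\nu$ at $x$. So is $y$, and hence so is every point of $[z,y]$.

For $l=1,2,\dots$, let $Q_l$ be the part of this remaining set where $l-1\le r<l$. Applying the subgradient inequality to the point of $[z,y]$ nearest to $x$ gives

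$$v(x)\le Ce^{l\sqrt n}v_Q,\qquad x\in Q_l.$$

That point lies in a subsegment of length $s$, whose endpoints are within distance $l+1$ of $x$. Lemma 3.2, applied to $\Phi_\nu$, gives $\int_{Q_l}s\le Cl\varepsilon$. Consequently,

$$\int_{Q_l}2\sqrt v\,\sigma\le Cl\,e^{l\sqrt n/2-(l-1)^2/16}\,\beta^2.$$

Summing over $l$ and then over the cubes bounds the regret by $C\int w$. Now use (3.1). ∎

We can now prove that recurrence alone is sufficient for admissibility.

**THEOREM 3.2.** *If $\pi$ is recurrent, then $\boldsymbol\delta_\pi$ is admissible under the loss function* (1.1). *Moreover, no other estimator has the same risk function.*

*Proof.* Choose $f_i$ in (1.2) with $0\le f_i\le1$ and energy tending to zero. Then $f_i\to1$ in $L^2$ of every ball, so $\bar f_i\to1$ pointwise. Apply Theorem 3.1 and Lemma 2.2(ii). ∎

The next theorem is the converse.

**THEOREM 3.3.** *If $\boldsymbol\delta_\pi$ satisfies* (1.3) *and is admissible under the loss function* (1.1), *then $\pi$ is recurrent.*

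*Proof.* Constants may now depend on $\pi$. The function $z=z_\pi=\nabla\Phi$ also satisfies (1.3). Hence, for almost every $x$ and all $h$,

$$0\le B(x,h):=\Phi(x+h)-\Phi(x)-h\cdot z(x)\le C(1+|h|^2).$$

Together with (2.4), this gives $\log(u(x)/U(x,y))\ge h\cdot(y-z(x))-C(1+|h|^2)$. Optimizing over $h$, we get $U(x,y)\le Cu(x)e^{-c|y-z(x)|^2}$. Integration over $y$ yields

$$\mu\le Cu. \tag{3.6}$$

Let $\nu$ be a finite prior with $\nu(\{0\})=1$; no constant below depends on $\nu$. Put

$$q=\min(1,u_\nu/u),\qquad \psi(x)=\frac{u_\nu(x)-U_\nu(x,z(x))}{u(x)},$$

so that $\int\psi u=\rho(\nu;z)$. Inequality (2.4) for $\nu$ shows that

$$\frac{u_\nu(x+h)}{u(x+h)}\ge\frac{U_\nu(x,z(x))}{u(x)}\,e^{-B(x,h)}.$$

Truncating at one and using $e^{-B}\ge1-B$, we obtain

$$q(x)-q(x+h)\le\psi(x)+B(x,h). \tag{3.7}$$

Let a hat denote convolution with $\eta=\varphi_{I/2}$. By (1.3), $\hat z=\nabla\hat\Phi$ is Lipschitz and $|\hat z-z|\le C$ almost everywhere. The convolution of $B(\cdot,h)$ with $\eta$ is therefore at most $C|h|^2$. Also $\hat q$ has bounded second derivatives, because $0\le q\le1$. Convolving (3.7) with $\eta$ gives $-h\cdot\nabla\hat q\le\hat\psi+C|h|^2$ for all $h$, that is,

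$$|\nabla\hat q|^2\le C\hat\psi.$$

Define $f(\xi)=\hat q(\hat z(\xi))$. Then $|\nabla f(\xi)|^2\le C\hat\psi(\hat z(\xi))$. We have $\eta(x-\hat z(\xi))\le Ce^{-3|x-z(\xi)|^2/4}$. So (3.6), and (2.4) with $x$ and $\xi$ interchanged, give

$$\mu(\xi)\,\eta(x-\hat z(\xi))\le Cu(x)e^{-|z(\xi)-x|^2/4-|z(\xi)-\xi|^2/2}\le Cu(x)e^{-|x-\xi|^2/6}.$$

It follows that

$$\int|\nabla f|^2\mu\le C\int\psi u=C\rho(\nu;z),\qquad \int f^2\mu\le\int f\mu\le C\int qu\le C\int u_\nu<\infty.$$

Since $q\ge\min(1,u_0/u)$, we have $f\ge c$ on the unit ball. Multiply $f/c$ by $\min(1,(2-|\xi|/R)_+)$ and let $R\to\infty$. This shows that the infimum in (1.2) is at most $C\rho(\nu;z)$. By Lemma 2.2(i), it is zero. ∎

Theorems 2.1, 3.2 and 3.3, together with the last assertion of Lemma 2.1, give the following characterization.

**COROLLARY 3.1.** *Let $\boldsymbol\delta$ satisfy* (1.3) *or have maximum risk below $k$. Then $\boldsymbol\delta$ is admissible under the loss function* (1.1) *if and only if it is the generalized Bayes estimator of a recurrent prior. This applies in particular to every minimax estimator.*

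Condition (1.2) does not involve $\boldsymbol\Gamma$. Admissibility can therefore be transferred between losses, although the estimator changes with the loss.

**COROLLARY 3.2.** *If the posterior mean of $\pi$ is admissible under the loss $\operatorname{tr}((\boldsymbol\delta-\boldsymbol\Theta)'\mathbf V^{-1}(\boldsymbol\delta-\boldsymbol\Theta))$, then $\boldsymbol\delta_\pi$ is admissible under* (1.1) *for every $\boldsymbol\Gamma$. Conversely, if $E_\pi[\boldsymbol\Theta|\mathbf X]-\mathbf X$ is bounded and $\boldsymbol\delta_\pi$ is admissible under* (1.1) *for one $\boldsymbol\Gamma$, then the posterior mean is admissible under that quadratic loss.*

*Proof.* The first assertion follows from Brown's theorem and Theorem 3.2. In the second, $\log\mu$ is Lipschitz. The posterior moment generating function of $\theta-x$ is $e^{t'Ht/2}\mu(x+Ht)/\mu(x)$, so $E[|\theta-x|^2\,|\,x]$ is bounded. By Jensen's inequality,

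$$M(x)/\mu(x)=E\big[(\varphi_\Sigma/\varphi_H)(x-\theta)\,\big|\,x\big]\ge c.$$

Thus $c\mu\le u\le C\mu$ by (2.3), and (2.5) shows that $z_\pi(x)-x$ is bounded. Apply Theorem 3.3 and then Brown's theorem. ∎

**COROLLARY 3.3.** *If $\int_{|x|\le r}\mu_\pi=O(r^2)$, and in particular if $\pi\{\|\boldsymbol\Theta\|\le r\}=O(r^2)$ as $r\to\infty$, then $\pi$ is recurrent and $\boldsymbol\delta_\pi$ is admissible under the loss function* (1.1).

*Proof.* The second condition implies the first, because the normal distribution has finite variance. Summation over dyadic shells shows that $\min(1,(1-\log|x|/\log R)_+)$ has energy $O(1/\log R)$. Apply Theorem 3.2. ∎

Corollary 3.3 covers Stein's prior $\|\boldsymbol\Theta\|^{2-pm}d\boldsymbol\Theta$. It also covers singular priors with the stated growth, such as priors carried by sparse or low-rank matrices, for which the amount of shrinkage is unbounded.

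## 4. ADMISSIBLE MINIMAX ESTIMATION OF THE MEAN MATRIX UNDER THE LOSS FUNCTION (1.1)

By Lemma 3.1 of [23], $\mathbf X$ is minimax. So an estimator is minimax exactly when $G\ge1$. We use hierarchical priors of the kind introduced by Strawderman [21] and Berger [1].

Let $n\ge3$ and $n-2\le a<2(n-2)$, and fix

$$\tau_0>\max\Big\{2,\ \frac{n+1}{2n-4-a},\ \lambda_{\max}(\Sigma)\Big\}.$$

Let $\pi_a$ have density $\int_{\tau_0}^\infty\varphi_{\tau I-\Sigma}(\theta)\,\tau^{(n-a)/2-1}d\tau$. It is finite exactly when $a>n$. Let $\kappa(r)$ be the mean of the distribution on $(0,1/\tau_0)$ with density proportional to $t^{a/2-1}e^{-tr^2/2}$.

**THEOREM 4.1.** *For $n$, $a$ and $\tau_0$ as above, the generalized Bayes estimator of $\pi_a$ is*

$$\boldsymbol\delta(\mathbf X)=\Big(\mathbf I_p-\frac{\kappa(r)}{1+\kappa(r)}\big(\mathbf I_p+\tfrac12\boldsymbol\Gamma\mathbf V^{-1}\big)\Big)\mathbf X,$$

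*where $r\ge0$ is the unique solution of $r^2(1+\kappa(r))^2=\operatorname{tr}(\mathbf X'\mathbf A'\mathbf{AX})$. Under the loss function* (1.1) *it is admissible, and its risk is everywhere strictly smaller than that of $\mathbf X$.*

*Proof.* The function $M(z)$ is proportional to $\int_0^{1/\tau_0}t^{a/2-1}e^{-t|z|^2/2}dt$. So a maximizer of $U(x,\cdot)$ satisfies

$$x=z-\nabla\log M(z)=(1+\kappa(|z|))z.$$

The number $r^2\kappa(r)$ is the mean of a $\chi^2_a$ variable conditioned to be less than $r^2/\tau_0$. It is therefore increasing in $r$ and less than $a$. Hence $\frac d{dr}(r\kappa)\ge-\kappa>-1/2$. The map $z\mapsto x$ is thus a diffeomorphism, which gives the formula for $\boldsymbol\delta$. Its Jacobian is at least $(1+\kappa)^{n-1}(1-\kappa)$, and $|z-x|^2=\kappa^2|z|^2\le a\kappa$.

Changing variables in (2.2) gives $G=\varphi_\Sigma*\psi$, where

$$\log\psi\ge(n-1)\log(1+\kappa)+\log(1-\kappa)-\frac{a\kappa}2\ge\kappa\Big(n-2-\frac a2-\frac{(n+1)\kappa}2\Big)>0.$$

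So $G>1$. Finally, $\mu(x)\le C(1+|x|)^{-a}$ with $a\ge n-2$, and Corollary 3.3 gives admissibility. ∎

The next theorem shows that the threshold found by Strawderman [21], [22] for quadratic loss holds under (1.1) as well. No symmetry of the prior is assumed.

**THEOREM 4.2.** *A proper Bayes minimax estimator under the loss function* (1.1) *exists if and only if $pm\ge5$.*

*Proof.* For $n\ge5$, take $n<a<2n-4$ in Theorem 4.1. Conversely, suppose that $\pi$ is finite and that $z_\pi(x)=x+g(x)$ is minimax. Then $\int u<\infty$ by (2.3), and $g=\nabla\log u$ is bounded by Lemma 2.1.

If $n\le2$, Lebesgue measure is recurrent, and Theorem 3.2 shows that $\mathbf X$ is the only minimax estimator. Then $u$ is a positive constant, a contradiction.

Let $n\ge3$, and write $\phi_\tau=\varphi_{\tau I}$ for $\tau\ge\tau_1=1+\lambda_{\max}(\Sigma)$. Put $q=1-e^{-|g|^2/2}$ and $N(\tau)=\int|g|^2\phi_\tau$. Then $c|g|^2\le q\le|g|^2/2$. Integrating $G\ge1$ against $\varphi_{\tau I-\Sigma}$ gives $\int(1-q)\phi_\tau(x+g)\,dx\ge1$. Since $g$ is bounded, Taylor's formula yields

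$$\int q\phi_\tau\le\int(1-q)\,g\cdot\nabla\phi_\tau+C\tau^{-1}N(2\tau). \tag{4.1}$$

By the Cauchy–Schwarz inequality, $cN(\tau)\le\sqrt{nN(\tau)/\tau}+C/\tau$, so $N(\tau)\le C/\tau$. As $|\nabla\phi_\tau|\le C\tau^{-1/2}\phi_{2\tau}$, we also have

$$\int|g|^2|\nabla\phi_\tau|\le C\tau^{-3/2}. \tag{4.2}$$

For $T\ge2\tau_1$, put

$$\chi=\int_{\tau_1}^T\phi_\tau\,d\tau,\qquad J=\int g\cdot\nabla\chi,\qquad K=\int|\nabla\chi|^2/\chi.$$

Constants below do not depend on $T$. Integrating (4.1) over $\tau$ and using (4.2) gives $\int q\chi\le J+C$. On the other hand, $|g|\le\sqrt{2q}+C|g|^2$, so

$$J\le\int\sqrt{2q}\,|\nabla\chi|+C\le\tfrac12\int q\chi+K+C.$$

Hence $J\le2K+C$.

Let $Z\sim N_n(0,I)$. Since $\Delta\chi=2(\phi_T-\phi_{\tau_1})$ and $\chi\le C$, integration by parts gives

$$J\ge-2E\log u(\sqrt TZ)-C,\qquad K\le-2E\log\chi(\sqrt TZ)+C\le(n-2)\log T+C.$$

The last step uses $\chi(\sqrt TZ)\ge cT^{1-n/2}e^{-|Z|^2}$, which comes from the range $T/2\le\tau\le T$. Thus $Y_T=T^{n/2}u(\sqrt TZ)$ satisfies

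$$E\log Y_T\ge(2-n/2)\log T-C.$$

But $EY_T\le\int u$, and $E[Y_T;|Z|>\varepsilon]\le\int_{|x|>\varepsilon\sqrt T}u\to0$ for every $\varepsilon>0$. So $Y_T\to0$ in probability with bounded mean, and $E\log Y_T\to-\infty$. This forces $n>4$. ∎

## 5. TWO COUNTEREXAMPLES

We first show that (1.3) cannot be dropped from Theorem 3.3. In particular, the first implication of Corollary 3.2 cannot be reversed in general. In this section $\varphi$ is the standard normal density on the line.

**THEOREM 5.1.** *For $p=m=1$ and $V=1$, there is a nonrecurrent prior whose generalized Bayes estimator is admissible under the loss function* (1.1) *for every $\Gamma>0$.*

*Proof.* We use the original coordinates. For $l\ge0$, let $I_l=[2^l,2^{l+1}]$. Put mass $1/\varphi(2^{l-1})$ at the midpoints of $I_l$ and $-I_l$. The atom in $I_l$ contributes

$$\exp\{(x-2^l)(2^{l+1}-x)/2\}$$

to the marginal $\mu$. So $\mu$ is finite, and $\int_{I_l}1/\mu\le2^{3-l}$. Every $f$ in (1.2) satisfies $1\le\int|\nabla f|^2\mu\cdot\int_1^\infty1/\mu$. Hence $\pi$ is not recurrent.

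Let $\nu_i$ be the restriction of $\pi$ to $[-2^i,2^i]$. The integrand of $\rho(\nu_i;z_\pi)$ is at most $u_{\nu_i}$. It is also at most $u_\pi-U_{\nu_i}(\cdot,z_\pi)=U_{\pi-\nu_i}(\cdot,z_\pi)$. By (2.3),

$$c_0\,\rho(\nu_i;z_\pi)\le\int_{|x|>2^i}\mu_{\nu_i}+\int_{|x|\le2^i}\mu_{\pi-\nu_i}.$$

Outside $I_l$, the contribution of its atom is at most $\exp\{-2^{l-1}\operatorname{dist}(x,I_l)\}$. So the right side tends to zero, and Lemma 2.2(ii) applies. ∎

The loss (1.1) belongs to the family of inverted probability losses studied by Leung and Spiring [14]. For another member of that family, Corollary 3.1 fails even for estimators arbitrarily close to $\mathbf X$.

**THEOREM 5.2.** *Let $\mathbf V=\mathbf I_p$ and $\gamma,h>0$, and consider the loss*

$$k\Big[1-\exp\Big(-\gamma\sum_{i,j}|\delta_{i,j}-\theta_{i,j}|\Big)\Big].$$

*Rounding each entry of $\mathbf X$ to the nearest multiple of $h$ gives the generalized Bayes estimator of the counting measure on $(h\mathbb Z)^{p\times m}$, which is not recurrent when $pm\ge3$. Nevertheless, for all $p$ and $m$, this estimator is also the unique Bayes estimator of a proper prior, and so it is admissible.*

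*Proof.* The marginal of the counting measure is bounded below by a positive constant. By the Sobolev inequality, (1.2) fails when $pm\ge3$.

For a product prior, the posterior expectation to be maximized factorizes over the entries. It therefore suffices to treat one entry. Put $K(t)=e^{-\gamma|t|}$, $x_l=(l+\frac12)h$, and

$$W_\pi(x,d)=\int K(d-\theta)\varphi(x-\theta)\,\pi(d\theta).$$

Suppose that $\pi$ charges every point of $h\mathbb Z$ and that

$$lh\text{ and }(l+1)h\text{ both maximize }W_\pi(x_l,\cdot)\quad\text{for every }l\in\mathbb Z. \tag{5.1}$$

For $d_1<d_2$, the ratio $K(d_2-\theta)/K(d_1-\theta)$ is nondecreasing and is not constant on the support of $\pi$. The ratio $W_\pi(x,d_2)/W_\pi(x,d_1)$ is its mean in an exponential family with natural parameter $x$, so it is strictly increasing in $x$. Thus (5.1) implies that $lh$ is the unique maximizer for $x_{l-1}<x<x_l$. It remains to verify (5.1) for the counting measure $\lambda$ and for a finite measure.

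The function $W_\lambda(x_0,\cdot)$ is symmetric about $h/2$, is strictly convex between lattice points, and vanishes at infinity. For $l\ge1$, pairing the atoms with indices $i$ and $2l+1-i$ shows that $W_\lambda(x_0,lh)-W_\lambda(x_0,(l+1)h)$ equals

$$\sum_{i\le l}\big[K((l-i)h)-K((l+1-i)h)\big]\big[\varphi((i-\tfrac12)h)-\varphi((2l+\tfrac12-i)h)\big]>0.$$

So its only maximizers are $0$ and $h$. By periodicity, (5.1) holds for $\lambda$.

To construct a finite prior, let

$$D(t)=[K(h/2-t)-K(h/2+t)]\varphi(t),\qquad P(t)=\sum_iD(t-x_i).$$

Then $W_\pi(x_l,(l+1)h)-W_\pi(x_l,lh)=\int D(\theta-x_l)\,\pi(d\theta)$. The function $P$ is odd and $h$-periodic. It is not identically zero, since its second derivative jumps by $4\gamma h\varphi(h/2)$ at $0$. Choose $a\in(0,h)$ with $P(a)\ne0$. For small $\varepsilon>0$, define sequences on $\mathbb Z$ by

$$\alpha_i=D(-x_i)+\sqrt\varepsilon\,[D(a-x_i)+D(-a-x_i)],\qquad\beta_i=D(a-x_i)-D(-a-x_i),$$

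$$q_i=e^{-\varepsilon|i|},\qquad w=\frac{\beta*q}{2P(a)},\qquad v=-\frac{\alpha*q}{2P(a)}.$$

The sequences $\alpha$ and $\beta$ decay at a Gaussian rate, and their sums are $0$ and $2P(a)$. Hence $w_i=q_i(1+O(\varepsilon))$ and $v_i=q_iO(\varepsilon)$, uniformly in $i$.

Let $\pi$ put mass $w_i$ at $ih$ and masses $\sqrt\varepsilon\,w_i\pm v_i$ at $ih\pm a$. For small $\varepsilon$ these masses are positive and summable. Moreover,

$$\int D(\theta-x_l)\,\pi(d\theta)=(\alpha*w+\beta*v)_l=0,$$

so the actions $lh$ and $(l+1)h$ are tied at $x_l$.

The function $W_\pi(x_l,\cdot)$ is convex between consecutive points of $S=h\mathbb Z+\{0,\pm a\}$, so only actions in $S$ need be compared. As $\varepsilon\to0$, we have $W_\pi(x_l,lh+d)/q_l\to W_\lambda(x_0,d)$ uniformly in $l$ and $d$. On $S\setminus\{0,h\}$, the limit is below its maximum by a fixed positive amount. Therefore (5.1) holds for small $\varepsilon$. ∎

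Under (1.1), by contrast, the generalized Bayes estimator of the same counting measure is inadmissible for $pm\ge3$. Indeed, its function $u$ is periodic, so (2.5) gives (1.3), and Theorem 3.3 applies.
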